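# THE PRICE OF DISCRETIZING THE TSE LEARNING AUTOMATON WITH FLAT GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning automaton must discover which of $r$ actions a random environment rewards most often. Estimator automata are generally held to become faster when they are discretized. We examine this belief for the TSE Algorithm of Thathachar and Sastry and its discrete version, the DTSE Algorithm of Lanctôt and Oommen. We use the *flat* gain function, for which only the order of the reward estimates matters.

Let $g_k$ be the gap between the best and the $k$-th best reward probability. With optimally tuned parameters, and as the error probability $\delta$ tends to zero, the number of iterations per unit of $\ln(1/\delta)$ has order $\ln r\cdot\max_k k/g_k^2$ for the TSE Algorithm and $\sum_k k/g_k^2$ for the DTSE Algorithm. The upper bounds hold in every stationary environment with a unique best action. The lower bounds are proved for reward probabilities in $[1/4,3/4]$, assumed distinct for the DTSE Algorithm. In such environments discretization gains at most a factor of order $\ln r$ and loses at most one of order $r/\ln r$, and both extremes occur. The flat TSE Algorithm attains the minimax order of error exponent among all sampling strategies, and we give another discretization which retains this order.

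## I. INTRODUCTION

### I.1 Estimator Automata

At time $t$ an automaton chooses one of the actions $1,\dots,r$ according to a probability vector $\mathbf P(t)=(p_1(t),\dots,p_r(t))$, which is initially uniform. Action $j$ is rewarded with an unknown probability $d_j$. An estimator automaton also records the number $Z_j(t)$ of earlier trials of $j$ and the fraction $d'_j(t)$ of them which were rewarded. Every action is tried a fixed number $z_0\ge1$ of times before time $0$.

Lanctôt and Oommen [9] discretized two such automata, the Pursuit and TSE Algorithms, and found the discrete versions faster in simulations. Two details of their paper prompt our question. To discretize the TSE Algorithm they not only placed $\mathbf P$ on a grid, but also removed the factor $p_j$ from its update. They also observed that, for a constant gain function, part of the TSE update coincides with that of Pursuit. How fast is the TSE Algorithm with this gain, and what does removing the factor $p_j$ do to it?

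### I.2 Definitions of Speed Criteria

Number the actions so that $d_1>d_2\ge\dots\ge d_r$, and put

$$g_k=d_1-d_k,\qquad H=\max_{2\le k\le r}\frac{k}{g_k^2},\qquad G=\sum_{k=2}^r\frac{k}{g_k^2}.$$

Then $H\ge r$, $G\ge r^2/2$ and $2/g_2^2\le H\le G\le rH$. The letters $c,C$ denote positive absolute constants, while $c_D>0$ may depend on the environment and on $z_0$.

Our criterion follows the experimental protocol of [9].

**Definition I.1** A run *succeeds by time $T$* if $p_1$ is the first component to exceed $0.99$ and does so by time $T$. Let $T(\delta)$ be the least $T$ for which some setting of the internal parameters gives success with probability at least $1-\delta$.

**Definition I.2** The *cost* $K$ of an algorithm satisfies $K\lesssim\Gamma$ if $\limsup_{\delta\to0}T(\delta)/\ln(1/\delta)\le C\Gamma$, and $K\gtrsim\Gamma$ if the lower limit is at least $c\Gamma$. We write $K\asymp\Gamma$ when both hold.

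**Table 1**
Costs for Distinct Reward Probabilities in $[1/4,3/4]$

| Algorithm | Cost |
|---|---|
| TSE, flat gain | $\asymp H\ln r$ |
| DTSE, flat gain | $\asymp G$ |
| PDTSE (Section III.2) | $\asymp H\ln r$ |
| Pursuit, continuous or discrete | $\gtrsim r/g_2^2$ |

## II. EXISTING RESULTS

### II.1 Learning Automata

The TSE Algorithm was introduced in [12] and discretized in [9]. Those papers address $\varepsilon$-optimality and compare speeds by simulation. Martin and Tilak [10] found a gap in the early convergence arguments for Pursuit, and a new proof for its discrete version is given in [15]. Finite-time bounds for Pursuit algorithms are due to Rajaraman and Sastry [11] and to Zhang *et al.* [14]. We know of no earlier determination of the cost of the TSE or DTSE Algorithm for any gain.

### II.2 Best-Arm Identification

The quantity $H$ is due to Audibert, Bubeck and Munos [1]. Their Successive Rejects procedure eliminates actions on a schedule, and its error probability after $T$ trials has an exponent of order at least $T/(H\ln r)$.

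Carpentier and Locatelli [2] showed that this order is optimal. For all large $T$, every strategy using $T$ trials errs, in some Bernoulli environment, with probability at least

$$\tfrac16\exp\big(-400\,T/(H_1\ln r)\big),\qquad H_1=\sum_{k\ge2}g_k^{-2}\ \ge H/2. \tag{2.1}$$

Later work improves the constants [7, 13] and removes the need to know $T$ [8]. We show that an automaton of 1985, with no phases and no elimination, already has the optimal order. We do not improve the constants of these later procedures.

## III. THE ALGORITHMS

Action $j$ is *below* $i$, and $i$ is *above* $j$, if $d'_j<d'_i$. An action *leads* if it is above all the others. Put $\rho=1/(r-1)$.

### III.1 The Continuous Algorithms

After each reward, the Pursuit Algorithm moves $\mathbf P$ a fraction $\lambda$ of the way towards an action with maximal estimate.

The TSE Algorithm has a parameter $0<\lambda<1$ and a nondecreasing gain $f$ with $f(0)=0$ and $f(1)=1$. Following the displayed algorithms of [9], with $f$ extended as an odd function, we update it at every iteration.

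**ALGORITHM TSE**

- **Step 1:** Choose an action $i$ according to $\mathbf P(t)$.
- **Step 2:** Each $j$ below $i$ passes the probability $\lambda f(d'_i-d'_j)p_j$ to $i$. Each $j$ above $i$ receives $\rho\lambda f(d'_j-d'_i)p_i(1-p_j)$ from $i$.
- **Step 3:** Update $Z_i$ and $d'_i$, and repeat.

The customary gains are $f(v)=v^\gamma$. The *flat gain* is their limit as $\gamma\downarrow0$, namely $f(v)=1$ for $v>0$. We use it everywhere except in Proposition 5.2 and the comparison that follows it.

### III.2 The Discrete Algorithms

Let $n$ be the resolution parameter. After each reward, the Discrete Pursuit Algorithm (DPA) moves $\min\{p_j,1/(rn)\}$ from every other action $j$ to an action with maximal estimate.

The DTSE Algorithm uses multiples of $\lambda/\theta$, where $\lambda=1/(rn)$ and $\theta$ is a positive integer. With flat gain, each $j$ below the chosen action passes $\min\{p_j,\lambda\}$ to it, and each $j$ above it receives at most $\rho\lambda$. Here the upward rounding of [9] is read as the ceiling. No rounding occurs if $r-1$ divides $\theta$.

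We also introduce a Proportional Discrete TSE (PDTSE) Algorithm.

**ALGORITHM PDTSE**

- **Steps 1 and 3:** As in the TSE Algorithm.
- **Step 2:** Each $j$ below $i$ passes $\lceil rp_j\rceil$ units of size $1/(r^2n)$ to $i$.

Its probabilities remain nonnegative multiples of this unit. None falls by more than $\lambda=1/(rn)$ in one iteration, so it has the moderation property of [9].

## IV. EXCHANGE ALGORITHMS

### IV.1 Motivation

The following heuristic is not used in the proofs. Suppose that the estimates are correctly ordered, and neglect the terms containing $\rho$. The total probability $F_k$ of the best $k$ actions then follows $F_k'=\lambda F_k(1-F_k)$, the logistic law familiar from ranking selection [4]. Action $k\ge2$ is therefore tried about $\lambda^{-1}\ln\frac{k}{k-1}$ times, which is essentially the allocation of Successive Rejects. The difficulty is that wrong orderings alter the sampling which is needed to correct them.

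We treat the three TSE algorithms together. In an *exchange algorithm*, each action has a *stake* $y_j$ with $p_j\le y_j\le\min\{1,p_j/\lambda\}$. The chosen action takes $\lambda y_j$ from each $j$ below it. It pays a *refund* in $[0,\rho\lambda]$ to each action above it, keeping its own probability nonnegative. Stakes and refunds are determined by the current state and the choice.

**Property 1:** The algorithm is *proportional* if $y_j\le p_j+1/r$.

**Property 2:** The algorithm is *additive* if $\lambda\le1/r$ and $y_j=\min\{1,p_j/\lambda\}$. In this case $p_j=\max\{\lambda,p_j\}\,y_j$.

The flat TSE and the PDTSE Algorithms are proportional, and the flat DTSE Algorithm is additive.

### IV.2 An Envelope for the Action Probabilities

Draw all responses in advance as a *table*, whose $j$-th row lists the outcomes of successive trials of action $j$, with $1$ for a reward. Let $\mu_j(s)$ be the mean of the first $s$ entries, so that $d'_j(t)=\mu_j(Z_j(t))$. Write $\mathbf E_t$ for expectation given the table and the choices before time $t$.

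Let $m_j$ be the number of actions not below $j$, including $j$ itself, except that $m_1=0$ when action 1 leads. Define

$$b_j=\sum_{i\text{ below }j}y_i,\qquad q_j=\sum_{i\text{ above }j}p_i,\qquad A=\sum_{j:\,m_j>0}y_j .$$

Then $A\ge1-p_1$ and $0\le A-b_j\le m_j\max_i y_i$. An action below $j$ is chosen with probability at most $b_j$, so

$$\lambda[p_jb_j-y_jq_j-\rho p_jm_j]\le \mathbf E_t[p_j(t+1)-p_j(t)]\le\lambda[(p_j+\rho)b_j-y_jq_j]. \tag{4.1}$$

The *envelope* is defined by $w(0)=1/r$ and $w(t+1)=(1+\lambda A(t))w(t)$. We use the following notation, under which $A\le B$.

| | $B$ | $\varphi(t)$ | $\Gamma$ | $\beta$ |
|---|---|---|---|---|
| Proportional | $2$ | $\lambda w(t)$ | $H$ | $1$ |
| Additive | $r$ | $\lambda$ | $G$ | $1/2$ |

Suppose that all $p_i\le4w$. Then $y_jp_i\le5wy_i$ for all $i,j$, because $y_j\le5w$ in the proportional case and $p_i\le4wy_i$ in the additive case. Consequently

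$$y_j=y_jp_1+\sum_{i\ne1}y_jp_i\le 9wA\qquad\text{whenever } m_j>0. \tag{4.2}$$

**Lemma 4.1** Let $\lambda B\le1$. For every table, with probability at least $1-2r\exp(-1/(800\lambda Br))$, the following hold for all $j$ and $t$:

1. $p_j(t)\le4w(t)$;
2. $p_j(t)/w(t)\ge\frac34-48\sum_{s<t}\varphi(s)m_j(s)$;
3. $\sum_{s<t}\lambda y_j(s)q_j(s)/w(s)\le7$.

**Proof:** Put $u_j=p_j/w$ and $w^+=w(t+1)\le2w$. Then

$$u_j(t+1)-u_j(t)=\frac{p_j(t+1)-p_j(t)-\lambda Ap_j}{w^+},\qquad \sum_t\frac{\lambda A}{w^+}=\sum_t\Big(\frac1w-\frac1{w^+}\Big)\le r. \tag{4.3}$$

Stop the process when some $u_i$ first exceeds 4. Before then, since $\rho\le2w$, the expected amount received by $j$ in one step is at most $6\lambda wA$. The expected amount paid is zero if $m_j=0$, and otherwise is at most $2\lambda y_j\le18\lambda wA$ by (4.2). Also $p_j$ changes by at most $\lambda B$. Its conditional variance is thus at most $24\lambda^2BwA$.

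By (4.3), the martingale part of the stopped $u_j$ has increments bounded by $\kappa=2\lambda Br$ and total conditional variance at most $v=24\lambda Br$. Freedman's inequality [3] bounds the probability that its absolute value ever reaches $a$ by $2\exp(-a^2/(2v+2\kappa a))$. Hence, with the stated probability, all $r$ martingales stay within $1/4$.

On this event, the upper bound in (4.1) gives

$$u_j(t)+\sum_{s<t}\frac{\lambda y_jq_j}{w^+}\le1+\rho r+\frac14\le\frac{13}4 .$$

So the process is never stopped, and assertions 1 and 3 follow. Finally, $q_j\le4wm_j$, and the lower bound in (4.1) shows that the drift of $u_j$ is at least

$$-\lambda m_j(8\max_iy_i+4\rho)\ge-48\varphi m_j.$$

This gives assertion 2. ∎

### IV.3 The Errors of the Estimates

For $k\ge2$, let $L_{jk}$ be the last $s$ for which $|\mu_j(s)-d_j|\ge g_k/4$, or $0$ if there is none. For $j\ge2$, let $\nu_j$ be the number of actions $i$ with $g_i\le2g_j$. Terms containing $\nu_j$ are omitted when $j=1$.

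Bounding each $L_{jk}$ separately would lose a logarithmic factor. The next lemma bounds their sum directly.

**Lemma 4.2** Let $x\ge\ln(9r)$. With probability at least $1-6re^{-x}$, for both pairs $(\Gamma,\beta)$ and every $j$,

$$\nu_jL_{jj}^\beta+\sum_{k\ge2}\big(L_{kk}^\beta+L_{jk}^\beta\big)\le C(\Gamma x)^\beta .$$

**Proof:** Let $S_s=s(\mu_j(s)-d_j)$. By Hoeffding's lemma [6], $\exp(\pm g_kS_s-sg_k^2/8)$ are supermartingales. Their maximal inequality shows that $\zeta_{jk}=g_k^2L_{jk}$ satisfies $\Pr\{\zeta_{jk}\ge z\}\le2e^{-z/8}$. Except with probability $4re^{-x}$, therefore, all $\zeta_{jj}$ and all $\zeta_{j2}$ are at most $8x$.

*The first term.* With $\nu=\nu_j$, we have $\nu\le Hg_\nu^2\le4Hg_j^2$ and $\nu^2/2\le Gg_\nu^2\le4Gg_j^2$. Together with $\zeta_{jj}\le8x$, these give the required bounds.

*The terms $L_{kk}$.* The variables $\zeta_{kk}$ are independent, and $\mathbf Ee^{\zeta_{kk}/16}\le3$. Jensen's inequality gives $\mathbf E\exp(\sum_k\zeta_{kk}/(16k))\le3^{\ln r}$. Hence $V=\sum_k\zeta_{kk}/k\le48x$ except with probability $e^{-x}$. Now $\sum_kL_{kk}\le HV$, and $\sum_k\sqrt{L_{kk}}\le\sqrt{GV}$ by Cauchy–Schwarz.

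*The terms $L_{jk}$.* Fix $j$. Put $\ell_0=\lceil(rg_2)^{-2}\rceil$, $\ell_h=2^h\ell_0$, $\ell_{-1}=0$ and $J=\lceil\log_2(8xr^2)\rceil$. Then $J+1\le6x$, and $L_{jk}\le L_{j2}\le\ell_J$. For $0\le h\le J$ let

$$\xi_h=\ell_h^{-1/2}\max_{\ell_{h-1}<s\le\ell_h}|S_s-S_{\ell_{h-1}}|,\qquad M_h=\ell_h^{-1/2}\max_{s\le\ell_h}|S_s| .$$

The $\xi_h$ are independent with $\Pr\{\xi_h\ge z\}\le2e^{-2z^2}$, so $\mathbf Ee^{\xi_h^2}\le3$. Thus $\sum_h\xi_h^2\le8x$ except with probability $e^{-x}$. Since $M_h\le\sum_{i\le h}2^{(i-h)/2}\xi_i$, Young's convolution inequality then gives $\sum_hM_h^2\le96x$.

For $h\ge1$ let $I_h=\{k:\ell_{h-1}<L_{jk}\le\ell_h\}$ and $G_h=\sum_{k\in I_h}k/g_k^2$. Every $k\in I_h$ satisfies $\ell_hg_k^2\le64M_h^2$. If $I_h$ is nonempty, its largest element is at least $|I_h|$ and its elements sum to at least $|I_h|^2/2$. Therefore

$$|I_h|\,\ell_h\le64HM_h^2,\qquad |I_h|\sqrt{\ell_h}\le\sqrt{128\,G_h}\;M_h .$$

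Summing over $h$ gives $CHx$ and, by Cauchy–Schwarz, $C\sqrt{Gx}$. The remaining $k$ contribute at most $r\ell_0\le2H$ and $r\sqrt{\ell_0}\le3\sqrt G$ respectively. A union bound over $j$ completes the proof. ∎

### IV.4 Proof of Convergence

**Theorem 4.1** There is an absolute $c>0$ with the following property. Let a proportional or additive algorithm operate in a stationary environment with a unique best action. Let $0<\delta<1$ and

$$\lambda\le\frac{c}{\Gamma\ln(9r/\delta)} .$$

Then, with probability at least $1-\delta$, we have $p_j(t)\le8p_1(t)$ for all $j,t$, and

$$\sum_{t\ge0}(1-p_1(t))\le\begin{cases}2\ln(2r)/\lambda&\text{(proportional),}\\ 8/\lambda&\text{(additive).}\end{cases} \tag{4.4}$$

On this event $p_1(t)\to1$, and the run succeeds within 100 times the bound in (4.4).

**Proof:** Put $x=\ln(9r/\delta)$. The process $\exp(\frac12\sum_{s<t}p_j(s)-Z_j(t))$ is a supermartingale. Except with probability $re^{-x}$, therefore,

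$$Z_j(t)\ge\tfrac12\sum_{s<t}p_j(s)-x\qquad\text{for all }j,t. \tag{4.5}$$

Since $Br\le2\Gamma$, for small $c$ the conclusions of Lemmas 4.1 and 4.2 and (4.5) hold together with probability at least $1-9re^{-x}=1-\delta$. We argue on this event.

Let $\sigma(t)=\sum_{s<t}w(s)$. Put $\Lambda_{jk}=4(L_{jk}+x)$ for $k\ge2$, and $\Lambda_{11}=\infty$. We claim that each action keeps pace with the envelope until it has been adequately sampled:

$$p_j(t)\ge w(t)/2\qquad\text{whenever }\sigma(t)\le\Lambda_{jj}. \tag{4.6}$$

Assume (4.6) for all actions at all times before $t$, and fix $j$ with $\sigma(t)\le\Lambda_{jj}$. For $s<t$ we then have $p_j(s)\ge w(s)/2$ and $w(s)\le2p_1(s)\le2$.

We first show that, for $\Lambda\ge2$,

$$\sum_{s<t:\ \sigma(s)\le\Lambda,\ m_j(s)>0}\varphi(s)\le6(\lambda\Lambda)^\beta . \tag{4.7}$$

The values $w(s)$ at these times sum to at most $\Lambda+2\le2\Lambda$. This settles the proportional case. In the additive case $p_j(s)\ge1/(2r)\ge\lambda$, so $y_j(s)=1$. By (4.2), $w$ grows by at least $\lambda/9$ at each of these times. At the $i$-th of them, $w\ge i\lambda/9$. If there are $N$ such times, then $N^2\lambda/18\le2\Lambda$, which is (4.7).

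Next we determine when an action $k$ can be counted in $m_j(s)$. Suppose that $g_k>2g_j$, so that $d_j-d_k>g_k/2$. If $\sigma(s)>\Lambda_{jk}$, then (4.5) gives $Z_j(s)>L_{jk}$. If $\sigma(s)>\Lambda_{kk}$, apply (4.5) at the first time $\sigma$ exceeds $\Lambda_{kk}$; the induction hypothesis for $k$ gives $Z_k(s)>L_{kk}$. When both hold, $k$ is below $j$. Thus $k$ is counted only while $\sigma(s)\le\max\{\Lambda_{jk},\Lambda_{kk}\}$.

For $j\ge2$ there are $\nu_j$ remaining actions, and $\sigma(s)\le\Lambda_{jj}$ throughout. For $j=1$ only action 1 remains, and it is counted only when some other action is. By (4.7), Lemma 4.2 and $r\le C\Gamma^\beta$,

$$\sum_{s<t}\varphi m_j\le12\lambda^\beta\Big[\nu_j\Lambda_{jj}^\beta+\sum_{k\ge2}(\Lambda_{jk}^\beta+\Lambda_{kk}^\beta)\Big]\le C(\lambda\Gamma x)^\beta .$$

For small $c$ this is at most $1/192$. Assertion 2 of Lemma 4.1 now yields (4.6) at time $t$.

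Hence $p_1\ge w/2$ at all times, so that $w\le2$ and $p_j\le8p_1$. In the proportional case,

$$\sum_t(1-p_1)\le\sum_tA\le\frac2\lambda\sum_t\ln(1+\lambda A)\le\frac{2\ln(2r)}\lambda .$$

In the additive case, $1-p_1\le4wA=4(w^+-w)/\lambda$, and these terms sum to at most $8/\lambda$. Finally, no $p_j$ with $j\ne1$ exceeds $8/9$, and each iteration before success contributes at least $0.01$ to (4.4). ∎

Taking $\lambda$ within a constant factor of its permitted maximum gives $K\lesssim H\ln r$ for the flat TSE and PDTSE Algorithms, and $K\lesssim G$ for the flat DTSE Algorithm.

### IV.5 Matching Lower Bounds

From here on, lower bounds assume that all $d_j\in[1/4,3/4]$. Let $U_k(N)$ be the event that $\mu_1(s)\le d_k-g_k/8$ for every $s\le N$.

**Lemma 4.3** For any set of indices $k\ge2$ and any $N_k\ge0$,

$$\Pr\Big\{\bigcap_kU_k(N_k)\Big\}\ge c_D\exp\Big(-9\sum_kg_k^2N_k\Big).$$

**Proof:** Replace $d_1$ by $d_k-g_k/4\ge1/8$. Under this law $U_k(\infty)$ has positive probability: apply the strong law after a sufficiently long initial run of zeros. The relative entropy per entry with respect to the true law is at most

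$$\frac{(5g_k/4)^2}{d_1(1-d_1)}<9g_k^2.$$

So, with probability tending to one under the new law, the likelihood ratio of the true law on the first $N$ entries is at least $e^{-9g_k^2N}$. This proves the bound for one index. The events are all decreasing in the entries of row 1, and decreasing events of independent bits are positively correlated [5]. The bounds may therefore be multiplied. ∎

Fix $\eta>0$ smaller than $g_2/8$ and than half of every positive difference $d_i-d_j$. Choose $s_0$ so that the event

$$R=\{|\mu_j(s)-d_j|<\eta\ \text{ for all }j\ge2,\ s\ge s_0\}$$

has probability at least $1/2$. This event is independent of row 1.

In what follows the environment is fixed, $\lambda\to0$, and $t_0=\lceil\lambda^{-1/2}\rceil$. By the *drift* of a function $\Psi(\mathbf P)$ we mean $\nabla\Psi\cdot\mathbf E_t[\mathbf P(t+1)-\mathbf P(t)]$.

**Lemma 4.4** Over $O(1/\lambda)$ iterations, the following hold with probability tending to one, uniformly in the table.

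1. Each $p_j(t)=1/r+o(1)$ for $t\le t_0$, and each $Z_j(t_0)\ge s_0$.
2. $Z_j(t)=\sum_{s<t}p_j(s)+o(1/\lambda)$, uniformly in $t$.
3. Let $\Psi$ be a fixed ratio of affine functions whose denominator is bounded away from zero from $t_0$ up to a stopping time. On every subinterval of this period, the change in $\Psi$ is the sum of its drifts plus a uniform $o(1)$.

**Proof:** Each step moves $\mathbf P$ by $O(\lambda)$. Assertion 1 follows by comparison with binomial variables. The martingale in assertion 2 has variance $O(1/\lambda)$. In assertion 3 the Taylor remainders total $O(\lambda)$ and the martingale has variance $O(\lambda)$. Apply Doob's inequality to both. ∎

**Theorem 4.2** Let all reward probabilities lie in $[1/4,3/4]$, with a unique maximum. Every proportional algorithm has $K\gtrsim H\ln r$. If the reward probabilities are distinct, every additive algorithm has $K\gtrsim G$.

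**Proof:** Take a sequence $\delta\to0$ realizing the lower limit in Definition I.2, with parameters that give success by $T=T(\delta)$ with probability at least $1-\delta$. We may assume $T=O(\ln(1/\delta))$. Once $\lambda\to0$ is established, we work on the events of Lemmas 4.1 and 4.4.

**(a) The step must be small.** With probability $c_D$, row 1 begins with $z_0$ zeros and every other row begins with a one. Until it is chosen, action 1 is then below all the others, and $p_1(t)\le(1-\lambda)^t/2$. It is never chosen with probability at least $e^{-1/\lambda}$. Hence $\delta\ge c_De^{-1/\lambda}$, which gives $\lambda\to0$ and $\lambda T=O(1)$.

**(b) A small step takes time.** In the proportional case, (4.1) shows that $(p_1+\rho)(1+2\lambda)^{-t}$ is a supermartingale. It starts at a value at most $3/r$, so success with probability near one requires $2\lambda T\ge\ln(r/4)$. Also $p_1$ grows by at most $2\lambda$ per step, so $\lambda T\ge0.24$. Together these give $T\ge c\ln r/\lambda$.

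In the additive case the reward probabilities are distinct, so on $R$ we have $m_j\le j$ for $j\ge2$ and $t\ge t_0$. Lemma 4.1 gives

$$p_j(t)\ge w(t)/2\qquad\text{for }j\ge2\text{ and }\lambda t\le1/(200j). \tag{4.8}$$

Thus $p_1\le8p_2$ while $\lambda t\le1/400$, and so $T\ge1/(400\lambda)$.

**(c) Failure at one rank.** Fix $k\ge2$. Let $N=8/(\lambda k)$ in the proportional case and $N=50/(\lambda k^2)$ in the additive case, and take a table in $R\cap U_k(N)$. Let $F$ be the total probability of the set $S=\{j\ge2:d_j\ge d_k\}$, which has at least $k/2$ elements. Stop at $T$, or earlier if $Z_1$ exceeds $N$.

From $t_0$ until stopping, all of $S$ is above all other actions. Therefore $F$ is nondecreasing with drift at least $\lambda Fb_1$, and $q_1\ge F$. By (4.1), the function

$$\Phi=(p_1+\rho)/F$$

has drift at most $-\lambda y_1$. As $\Phi(t_0)\le6/k+o(1)$, up to stopping we have

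$$\Phi(t)+\lambda\sum_{s<t}y_1(s)\le7/k .$$

In particular $p_1\le7/k$. Hence $\lambda\sum p_1\le7/k$ in the proportional case. In the additive case $p_1\le(7/k)y_1$, so $\lambda\sum p_1\le49/k^2$. By Lemma 4.4, $Z_1$ does not exceed $N$, and stopping occurs at $T$. Since $p_1\le\frac72F$ throughout, the run fails.

Lemma 4.3 gives $\delta\ge c_De^{-9g_k^2N}$. For small $\delta$, it follows that

$$\frac1\lambda\ge cH\ln\frac1\delta\quad\text{(proportional)},\qquad \frac1\lambda\ge c\max_k\frac{k^2}{g_k^2}\,\ln\frac1\delta\quad\text{(additive)}. \tag{4.9}$$

With (b), this proves the proportional assertion.

**(d) Failure spread over many ranks.** Consider the additive case, and let $k$ range over the powers of two in $[2,r]$. Put

$$G'=\sum_k\frac{k^2}{g_k^2}\ \ge\frac G2,\qquad a_k=\frac{32k}{g_k^2G'},\qquad\text{so that }\sum_kka_k=32 .$$

If some $ka_k>1/200$, then $k^2/g_k^2\ge cG$, and (4.9) suffices. Assume therefore that all $ka_k\le1/200$. Set

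$$N_k=7000\,(a_k/r+a_k^2)/\lambda .$$

Since $\sum_kk\le2r$, we have $\sum_kg_k^2N_k\le C/(\lambda G')$. Take a table in $R\cap\bigcap_kU_k(N_k)$. We show that the run fails.

For $0<\lambda t\le1/400$, apply (4.8) to the actions $2,\dots,j$, where $j=\min\{r,\lfloor1/(200\lambda t)\rfloor\}$. This gives $w\le4/j\le4/r+1600\lambda t$. Since $p_1\le4w$, Lemma 4.4 yields $Z_1(t)\le N_k/2$ whenever $\lambda t\le a_k$.

Consequently, for $t_0\le t\le a_k/\lambda$, every action in $(k/2,k]$ is above action 1 and has probability at least $w/2$. These blocks of actions are disjoint. If $k^*$ maximizes $a_k$, then

$$\sum_{t_0\le t\le a_{k^*}/\lambda}\frac{\lambda q_1}{w}\ge\sum_k\frac{ka_k}{4}-o(1)=8-o(1).$$

By assertion 3 of Lemma 4.1, $y_1$ cannot equal 1 throughout this period. So $p_1(t_1)<\lambda$ at some time $t_1$ in it. We have $Z_1(t_1)\le N_{k^*}/2$, and $p_1\le8p_2$ up to $t_1$.

It remains to rule out a recovery. As long as $Z_1\le N_{k^*}$, action 2 leads after $t_0$, so $p_2\ge1/r-o(1)$. Its drift is at least $\lambda p_2b_1$. Action 1 receives a refund with probability at most $1-p_2$, so its drift is at most $\lambda[p_1b_1+\rho(1-p_2)-y_1p_2]$. The drift of $p_1/p_2$ is therefore at most

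$$\lambda\big[\rho(1-p_2)/p_2-y_1\big]\le\lambda[1-y_1+o(1)],$$

which is at most $o(\lambda)$ when $p_1\ge\lambda$. Apply Lemma 4.4 from the most recent visit to $\{p_1<\lambda\}$. It shows that $p_1=o(1)$ from $t_1$ until $T$, or until $Z_1$ exceeds $N_{k^*}$. In this period $Z_1$ grows by only $o(1/\lambda)$, so the second alternative does not occur. The run fails.

By Lemma 4.3, $\delta\ge c_D\exp(-C/(\lambda G))$. With (b), this proves the additive assertion. ∎

## V. COMPARISONS AND DISCUSSION

### V.1 Minimax Accuracy

**Corollary 5.1** Let $T\ge400\ln(2r)$, and run the flat TSE Algorithm with $\lambda=200\ln(2r)/T$. In every stationary environment with a unique best action, the probability that it does not succeed by time $T$ is at most

$$9r\exp\big(-cT/(H\ln 2r)\big).$$

**Proof:** Solve the condition of Theorem 4.1 for $\delta$. ∎

This choice of $\lambda$ uses no knowledge of the reward probabilities. By (2.1), no strategy improves the exponent by more than a constant factor in all environments.

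### V.2 Pursuit and the Customary Gains

Two simpler lower bounds show that the neighbouring algorithms do not share this property. Both assume reward probabilities in $[1/4,3/4]$.

**Proposition 5.1** The Pursuit Algorithm and the DPA have $K\gtrsim r/g_2^2$.

**Proof:** For the DPA, write $\lambda=1/n$ in this proof. In both algorithms $p_j(t)\ge(1-\lambda t)/r$, so success requires $T\ge1/(2\lambda)$.

With probability $c_D$, we have $\mu_2(s)>d_2-g_2/8$ and $\mu_j(s)\ge1/8$ for all $s$ and all $j\ge2$. Intersect this event with $U_2(N)$, where $N=33z_0+32/(\lambda r)$. While $Z_1\le N$, action 1 is below action 2. After $\ell$ choices of other actions there have been at least $\ell/8-rz_0$ rewards, so

$$p_1\le r^{-1}(1-\lambda)^{\max\{0,\ \ell/8-rz_0\}} .$$

The expected number of choices of action 1 before the next other choice is at most twice this bound. Summing over $\ell$ gives at most $16z_0+16/(\lambda r)$. By Markov's inequality, with probability at least $1/2$ the count $Z_1$ never exceeds $N$, and the run fails. Lemma 4.3 gives $\delta\ge c_D\exp(-Cg_2^2/(\lambda r))$, as required. ∎

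**Proposition 5.2** Let $r\ge3$, $d_2>d_3$ and $\gamma>0$. The TSE Algorithm with $f(v)=v^\gamma$ has $K\gtrsim c_\gamma\,r\,g_2^{-\min\{\gamma,1\}}$, where $c_\gamma>0$ depends only on $\gamma$.

**Proof:** Repeat part (a) of Theorem 4.2, requiring $\mu_j(s)\ge1/8$ for all $s$ and $j\ge2$. This gives $\delta\ge c_D\exp(-2/(\lambda rf(1/8)))$. As before, we may assume $\lambda\to0$ and $\lambda T=O(1)$, and the proof of Lemma 4.4 applies unchanged.

Let $\omega\le C_\gamma g_2^{\min\{\gamma,1\}}$ be the largest increase of $f$ over an interval of length $2g_2$. It suffices to prove $\lambda T\ge1/(5\omega)$.

Take a table in $R$ whose first row also stays within $\eta$ of its mean from $s_0$ on; for large $s_0$ this has probability at least $1/4$. After $t_0$, actions 1 and 2 occupy the top two places in that order, and $d'_1-d'_2\le2g_2$. Thus $F=p_1+p_2\ge2/r-o(1)$. For $i=1,2$ put

$$h_i=\sum_{k\ge3}p_kf(d'_i-d'_k),\qquad e_i=\sum_{k\ge3}p_k^2f(d'_i-d'_k).$$

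Both $h_1-h_2$ and $e_1-e_2$ lie in $[0,\omega]$. The expected transfer from 2 to 1 is at most $\lambda\omega F^2$. The drift of $p_1/F$ is therefore at most

$$\frac{\lambda}{F^2}\Big[p_1p_2(h_1-h_2)+\rho\big(p_2(1-p_1)e_1-p_1(1-p_2)e_2\big)+\omega F^3\Big].$$

When $p_1\ge p_2$, the middle term in the bracket is at most $\rho p_2\omega$, and the drift is at most $\lambda\omega(\frac14+\frac12+1+o(1))\le2\lambda\omega$. Success requires $p_1/F$ to rise from $1/2+o(1)$ to $0.99$, so $\lambda T\ge1/(5\omega)$. ∎

### V.3 The Effect of Discretization

For distinct reward probabilities in $[1/4,3/4]$, the ratio of the flat DTSE cost to the flat TSE cost has order $G/(H\ln r)$. This quantity lies between $1/\ln r$ and $r/\ln r$.

To see that both orders occur, take $d_1=3/4$ and distinct gaps $g_3,\dots,g_r$ in $[1/4,1/2]$. If $g_2=1/(8r)$, then $H$ and $G$ both have order $r^2$, and discretization gains a factor of order $\ln r$. If $g_2=1/(8\sqrt r)$, then $H$ has order $r$ and $G$ has order $r^2$. Table 2 lists the costs in this second environment.

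**Table 2**
Costs with One Close Rival, $g_2=1/(8\sqrt r)$

| Algorithm | Cost |
|---|---|
| TSE with flat gain, and PDTSE | $\asymp r\ln r$ |
| TSE with gain $v^\gamma$ | $\gtrsim c_\gamma r^{1+\min\{\gamma,1\}/2}$ |
| DTSE with flat gain | $\asymp r^2$ |
| Pursuit and DPA | $\gtrsim r^2$ |

These results do not conflict with the measurements in [9], which concern at most ten actions and a fixed accuracy. Our constants have not been optimized, and they do not locate the number of actions at which the ranking changes.

## VI. CONCLUSION

With flat gain, the TSE Algorithm is a minimax-order procedure for identifying the best action, and it can be faster than Pursuit by a factor of order $r/\ln r$. In the environments covered by Theorem 4.2, its published discretization changes the cost from $\ln r\cdot\max_kk/g_k^2$ to $\sum_kk/g_k^2$. The change comes from removing the factor $p_j$: the PDTSE Algorithm keeps a rounded form of that factor on a finite grid and has the cost of the continuous algorithm. The exact costs for other gains remain open.

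## REFERENCES

[1] Audibert, J.-Y., Bubeck, S., and Munos, R., "Best Arm Identification in Multi-Armed Bandits", *Proc. COLT*, 2010.

[2] Carpentier, A., and Locatelli, A., "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem", *Proc. COLT*, 2016; arXiv:1605.09004.

[3] Freedman, D.A., "On Tail Probabilities for Martingales", *Annals of Probability*, Vol. 3, 1975, pp. 100-118.

[4] Goldberg, D.E., and Deb, K., "A Comparative Analysis of Selection Schemes Used in Genetic Algorithms", *Foundations of Genetic Algorithms*, 1991, pp. 69-93.

[5] Harris, T.E., "A Lower Bound for the Critical Probability in a Certain Percolation Process", *Proc. Cambridge Philos. Soc.*, Vol. 56, 1960, pp. 13-20.

[6] Hoeffding, W., "Probability Inequalities for Sums of Bounded Random Variables", *J. Amer. Statist. Assoc.*, Vol. 58, 1963, pp. 13-30.

[7] Khair, M., and Komiyama, J., "Rethinking Successive Rejects Algorithms", arXiv:2610.22051, 2026.

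[8] Komiyama, J., Jang, K., and Honda, J., "Rate-optimal Design for Anytime Best Arm Identification", arXiv:2510.23199, 2025.

[9] Lanctôt, J.K., and Oommen, B.J., "Discretized Estimator Learning Automata", *IEEE Trans. on Syst. Man and Cybern.*, Vol. 22, 1992, pp. 1473-1483.

[10] Martin, R., and Tilak, O., "On ε-Optimality of the Pursuit Learning Algorithm", *J. Appl. Probab.*, Vol. 49, 2012, pp. 795-805.

[11] Rajaraman, K., and Sastry, P.S., "Finite Time Analysis of the Pursuit Algorithm for Learning Automata", *IEEE Trans. on Syst. Man and Cybern., Part B*, Vol. 26, 1996, pp. 590-598.

[12] Thathachar, M.A.L., and Sastry, P.S., "A New Approach to the Design of Reinforcement Schemes for Learning Automata", *IEEE Trans. on Syst. Man and Cybern.*, Vol. SMC-15, 1985, pp. 168-175.

[13] Wang, P.-A., Tzeng, R.-C., and Proutiere, A., "Best Arm Identification with Fixed Budget: A Large Deviation Perspective", *Proc. NeurIPS*, 2023; arXiv:2312.12137.

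[14] Zhang, X., Jiao, L., Oommen, B.J., and Granmo, O.-C., "A Conclusive Analysis of the Finite-Time Behavior of the Discretized Pursuit Learning Automaton", *IEEE Trans. on Neural Networks and Learning Systems*, Vol. 31, 2020, pp. 284-294.

[15] Zhang, X., Oommen, B.J., Granmo, O.-C., and Jiao, L., "A Formal Proof of the ε-Optimality of Discretized Pursuit Algorithms", *Applied Intelligence*, Vol. 44, 2016, pp. 282-294.
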